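# One Gradient Learner Is Asymptotically Optimal for Tracking a Gaussian Random-Walk Metric with Subcubic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online metric learners follow a changing Mahalanobis matrix by gradient steps, often combining several learning rates. Regret bounds do not tell us whether a more elaborate method would be more accurate. We settle this question in a high-dimensional model. The $n\times n$ metric performs a Gaussian (Ornstein–Uhlenbeck) random walk around the identity at a known, possibly time-varying rate. Pair differences are uniformly random unit vectors, and labels are noisy, smooth functions of the squared distance.

As $n\to\infty$, after $O(n^2)$ comparisons, no algorithm with $o(n^3)$ bits of memory has smaller mean squared error than one gradient learner storing one matrix and one learning rate. The optimal error solves a scalar differential equation. For constant drift, its smallest equilibrium is a lower bound however long the algorithm runs. The exponent 3 is sharp: for every nonconstant monotone labeling rule, storing any fixed fraction of $n^2$ comparisons gives strictly smaller error. The results extend to isotropic unit feature vectors that satisfy a transport inequality. For harmonic polynomial dissimilarities of degree $d$, the threshold is $n^{d+1}$.

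## I. Introduction

Retrieval, clustering and nearest-neighbor classification all depend on a distance, and a suitable distance can be learned from pairs of points labeled similar or dissimilar. When the notion of similarity changes, the distance has to be tracked. Greenewald, Kelley, Oselio and Hero [1] do this with RICE-OCELAD, an ensemble of mirror descent learners with different learning rates, and test it on data rotated by a random walk.

Their analysis concerns the order of growth of the worst-case loss, which leaves a basic design question open. At a given drift rate, how accurately can the metric be followed, and what is gained by replacing one learner with an ensemble, a second-order method or a replay buffer?

This paper gives an exact answer for a full-rank metric undergoing a Gaussian random walk, with random pairs and smooth, noisy labels, in the limit of large dimension $n$.

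- **Below cubic memory, one learner is optimal.** A gradient learner with a calibrated loss and learning rate attains the smallest error available to any algorithm with $o(n^3)$ bits, regardless of running time. Its state is asymptotically sufficient: also observing the memory of any such algorithm leaves the posterior essentially unchanged.
- **Cubic memory helps.** When the labels are informative, storing a small fixed fraction of $n^2$ raw comparisons strictly lowers the error.
- **The threshold is the size of the raw data.** For $N$ parameters and suitably concentrated $n$-dimensional inputs, it is $Nn$ up to a logarithm. For structured features this is far below the $N^2$ numbers of a full covariance matrix.

### A. Related Work

Composite objective mirror descent (COMID) [2] was applied to metric learning in [3]. The ensemble of [1] builds on strongly adaptive learning [4]. Later work obtained the optimal order of worst-case dynamic regret [5] and, up to logarithms, its analogue on every interval [6]. For principal components, rates under drift are given in [7], and nearly optimal regret is now attainable in linear memory [8]. These results concern orders of growth rather than exact errors.

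Exact learning curves for online rules come from statistical physics. For inputs with independent coordinates, Kinouchi and Caticha optimized the amplitude of the perceptron update for fixed and drifting targets [9], [10], and Opper derived online rules by Gaussian approximation of the posterior [11]. Our algorithm and its differential equation are instances of their method, and we claim no novelty for either. Their optimality statements concern restricted families of update rules, as do the rigorous results of [12] for first-order methods. The offline Bayes error for learning a large quadratic form is studied in [13].

Lower bounds for arbitrary memory-limited learners are known for parities [14] and noiseless regression [15]. Closest in scale is [16], which constructs problems where near-optimal sample complexity needs memory proportional to the input dimension times the size of the classifier. These bounds lose constant or logarithmic factors, so they cannot identify an exactly optimal algorithm. The Fisher information of a finite state is used for streaming mean estimation in [17].

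Our proof uses Stam's projection of score functions [18], Talagrand's transport inequality [19] and Stein's equation [21]. The new step is an integration by parts that cancels everything a block of comparisons adds to the score beyond the gradient update. The memory limit makes the resulting error term vanish.

Section II defines the model and Section III gives the learner. Section IV states the bounds, and Section V concludes. The proofs are in the appendices.

## II. Nonstationary Metric Learning

Identify the traceless symmetric $n\times n$ matrices, under the Frobenius inner product, with $\mathbb R^N$, where $N=n(n+1)/2-1$. The metric at time $t$ is $M_t=I+\gamma w_t/\sqrt n$, where $0<\gamma<1/\sqrt2$ and

$$
dw_t=-\kappa(t)w_t\,dt+\sqrt{2\kappa(t)}\,d\mathbf B_t,\qquad w_0\sim\mathcal N(0,I_N). \tag{1}
$$

Here $\mathbf B$ is a standard Brownian motion. The drift rate $\kappa$ is a fixed measurable function bounded between two positive constants. The eigenvectors of $M_t$ rotate randomly while the law of its spectrum stays fixed. Since $\|w_t\|_{\rm op}\sim\sqrt{2n}$, at each time $M_t$ is positive definite with probability tending to one.

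Comparison $j$ arrives at time $j/N$. Its pair difference $u_j$ is an independent uniform unit vector in $\mathbb R^n$. Put

$$
x_j=\sqrt{\tfrac n{n-1}}\Big(u_ju_j^\top-\tfrac1nI\Big),\qquad
z_j=\langle x_j,w_{j/N}\rangle=\frac{n\,(u_j^\top M_{j/N}u_j-1)}{\gamma\sqrt{n-1}} .
$$

Thus $z_j$ is the standardized squared distance. The label $y_j\in\{\pm1\}$ is drawn with probability $p(y_j\mid z_j)$.

**Assumption L.** The functions $p(\pm1\mid\cdot)$ are fixed and smooth, have bounded derivatives of every order, and are bounded below by a positive constant.

An example is a logistic response in which each label is flipped with a fixed positive probability. The proofs use only the following properties of the features.

**Assumption F.** The $x_j$ are i.i.d. unit vectors in $\mathbb R^N$, independent of $w$, with $\mathbb E\,xx^\top=I/N$. For a fixed constant $C_F$, their law $\mu$ satisfies

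$$
W_2^2(\nu,\mu)\le \frac{C_F}{n}\,\mathrm{KL}(\nu\,\|\,\mu)\quad\text{for all }\nu. \tag{2}
$$

Here $W_2$ is the Wasserstein distance, $n,N\to\infty$, and $\log N=o(n)$.

The uniform law on $S^{n-1}$ satisfies (2) with $2/(n-2)$ in place of $C_F/n$, and the inequality passes to Lipschitz images [20]. Let $x(u)$ list an orthonormal basis of the spherical harmonics of fixed degree $d$, divided by $\sqrt N$. This vector is isotropic and has unit length by the addition theorem. Its differential has squared norm $d(d+n-2)/(n-1)$. So Assumption F holds with $N\asymp n^d$. The Mahalanobis model is the case $d=2$, and larger even $d$ gives polynomial dissimilarities.

An *$S$-bit tracker* keeps a state $\sigma_t\in\{0,1\}^S$. After each comparison it replaces the state by an arbitrary measurable function of the old state, the index $j$ and the comparison. It may know the whole model, including $\kappa$, and may read a random string at no cost. Its estimate $\hat w_t$ is any function of $t$, $\sigma_t$ and that string. Its error is

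$$
\mathcal E_t=\tfrac1N\,\mathbb E|\hat w_t-w_t|^2 .
$$

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. In the Mahalanobis model, $\mathcal E_t=\mathbb E|\hat M_t-M_t|^2/\mathbb E|I-M_t|^2$.

## III. The Calibrated Learner

The learner smooths the labeling rule by its own uncertainty $V$. With $\xi$ a standard normal variable, define

$$
p_V(y\mid\omega)=\mathbb E\,p(y\mid\omega+\sqrt V\xi),\qquad g(y,\omega,V)=\partial_\omega\log p_V(y\mid\omega).
$$

By Assumption L, $g$ and its derivatives are bounded for $V\in[0,1]$.

**Algorithm 1 (Calibrated learner).** Start with $m=0$ and $V=1$. For $j=1,2,\dots$:

1. Set $a=\exp\big(-\int_{(j-1)/N}^{j/N}\kappa\big)$, then $m\leftarrow am$ and $V\leftarrow a^2V+1-a^2$.
2. Compute $g=g(y_j,\langle x_j,m\rangle,V)$.
3. Set $m\leftarrow m+Vg\,x_j$, then $V\leftarrow V/(1+Vg^2/N)$.
4. Round $V$ and the coordinates of $m$ down to multiples of $N^{-3}$.

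This is a gradient step of COMID type, with loss $-\log p_V$, learning rate $V$ and quadratic shrinkage. Over a bounded time interval it uses $O(N\log N)$ bits. We write $(m_t,V_t)$ for its state at time $t$.

Define

$$
\mathcal J(\omega,V)=\sum_y p_V(y\mid\omega)\,g(y,\omega,V)^2,\qquad J(V)=\mathbb E\,\mathcal J(\sqrt{1-V}\xi,V).
$$

The function $J$ is Lipschitz on $[0,1]$, because derivatives in $V$ become second derivatives in $\omega$. Let $v$ solve

$$
\dot v=2\kappa(t)(1-v)-v^2J(v),\qquad v(0)=1. \tag{3}
$$

## IV. Exact Tracking Bounds

**Theorem 1 (Optimality and sufficiency).** *Assume (1), L and F. Let $S=o(Nn)$ and fix $T$. Run any $S$-bit tracker alongside Algorithm 1. The following hold uniformly over trackers and $t\in[0,T]$.*

*(a) $V_t\to v(t)$ in probability, and $\frac1N\mathbb E|w_t-m_t|^2\to v(t)$.*

*(b) $\frac1N\,\mathbb E\,W_2^2\big(\mathrm{Law}(w_t\mid\sigma_t,m_t,V_t),\ \mathcal N(m_t,V_tI)\big)\to0$.*

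*(c) $\mathcal E_t\ge v(t)-o(1)$.*

Part (b) also covers trackers that predict labels without forming a metric. For a fresh pair, the conditional probability of $y$ given both memories is within $o(1)$ in mean of $p_{V_t}(y\mid\langle x,m_t\rangle)$.

Theorem 1 concerns $O(N)$ comparisons. The next result excludes a slow accumulation of advantage over longer runs.

**Theorem 2 (Arbitrarily long runs).** *Assume (1), L and F, with $\kappa$ constant and $S=o(Nn)$. Let $v_*$ be the smallest root in $(0,1]$ of*

$$
2\kappa(1-v)=v^2J(v).
$$

*Then $\liminf_n\mathcal E_{t_n}\ge v_*$ for every sequence of $S$-bit trackers and every sequence $t_n\to\infty$.*

If the root is unique, then $v(t)\to v_*$, so Algorithm 1 attains this bound when $n\to\infty$ and then $t\to\infty$. If $J(0)>0$, then $v_*\sim\sqrt{2\kappa/J(0)}$ as $\kappa\to0$.

**Theorem 3 (Storing data helps).** *Assume (1), L and F. Fix $\varepsilon>0$ and $t>0$ with $J(v(t))>0$. There is a tracker that stores $O(N)$ numbers and at most $\varepsilon N$ inputs, all to polynomial precision, and has $\limsup_n\mathcal E_t<v(t)$.*

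The condition $J(v(t))>0$ holds for every nonconstant monotone labeling rule.

**Corollary 1 (Metric tracking).** *In the Mahalanobis model of Section II, under Assumption L, the optimal limiting error at time $t$ among trackers with $o(n^3)$ bits is $v(t)$. Algorithm 1 attains it with $O(n^2\log n)$ bits. If $J(v(t))>0$, a strictly smaller error is attainable with $O(n^3\log n)$ bits. For harmonic features of degree $d$, the same holds with $n^d$ and $n^{d+1}$ in place of $n^2$ and $n^3$.*

With $O(\log n)$-bit entries, the lower bound covers every method that keeps $o(n/\log n)$ matrices and $o(n^2/\log n)$ comparisons. This includes RICE-OCELAD, momentum methods and Kronecker-factored preconditioners. In this model an ensemble can compensate for not knowing $\kappa$, but it cannot beat the correctly tuned single learner.

## V. Conclusion

For a metric that performs a Gaussian random walk, we have determined the best limiting accuracy below cubic memory. One gradient learner attains it, and improving on it takes memory comparable to storing the comparisons.

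The results are asymptotic. They assume random pairs, noisy labels and a full-rank Gaussian prior, and Algorithm 1 uses the drift rate. Low-rank priors, where spectral shrinkage should matter, are not covered. Neither are actively chosen pairs or the exact accuracy attainable with cubic memory.

## Appendix A. Proof of Theorems 1 and 2

We fix the tracker's random string; all estimates are uniform in it. Write $\|Y\|^2=\mathbb E|Y|^2/N$ and $\ell'=\partial_z\log p(y\mid z)$.

To treat both theorems together, we start Algorithm 1 from a state $(m_0,V_0)$ with $V_0\in(0,1]$ deterministic.

- For Theorem 1, $(m_0,V_0)=(0,1)$.
- For Theorem 2, we move the time origin to the comparison time nearest $t_n-T$. We let $\mathcal N(m_0,V_0I)$ be the law of $w_0$ given an auxiliary observation of $w_0$ in independent Gaussian noise.

Let $\mathsf S_t=(\sigma_t,m_t,V_t,m_0)$. Let $s_t$ be the gradient of the log density of $w_t$ given $\mathsf S_t$, evaluated at $w_t$. Define

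$$
\Delta_t=s_t+\frac{w_t-m_t}{V_t},\qquad D(t)=\|\Delta_t\|^2 .
$$

For fixed $n$, this conditional density is a Gaussian times a factor whose logarithm has bounded derivatives. That justifies the integrations by parts below.

Constants $C$ depend only on the labeling rule. Constants $C'$, and those in $O(\cdot)$, may also depend on $C_F$, $\kappa$, $T$ and $V_0$. For large $n$,

$$
1/C'\le V_t\le\bar V(t):=1-(1-V_0)e^{-2\int_0^t\kappa}.
$$

The Gaussian transport and logarithmic Sobolev inequalities [19], [20] give a coupling of $w_t$ with $\tilde w=m_t+\tilde e$ such that, given $\mathsf S_t$,

$$
\tilde e\sim\mathcal N(0,V_tI),\qquad \mathbb E\big[|w_t-\tilde w|^2\mid\mathsf S_t\big]\le V_t^2\,\mathbb E\big[|\Delta_t|^2\mid \mathsf S_t\big]. \tag{4}
$$

Our goal is to show that $D(t)\to0$.

**Lemma 1.** *Number $k$ consecutive comparisons $1,\dots,k$. Let $\mathcal F_j$ be generated by the whole path of $w$ and everything preceding comparison $j$. If $\psi_j$ is $\mathcal F_{j+1}$-measurable and $\mathbb E\psi_j^2\le\theta$, then*

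$$
\Big\|\sum_j\psi_jx_j\Big\|^2\le2\Big(\frac kN+\frac{k^2}{N^2}\Big)\theta,\qquad
\Big\|\mathbb E\Big[\sum_j\psi_jx_j\,\Big|\,\mathcal F_1\Big]\Big\|^2\le\frac{k^2}{N^2}\theta .
$$

*Proof.* Isotropy gives $|\mathbb E[\psi_jx_j\mid\mathcal F_j]|^2\le\mathbb E[\psi_j^2\mid\mathcal F_j]/N$. Bound the sum of these conditional means by the triangle inequality, and the remaining martingale by orthogonality. ∎

In particular $\|m_t\|\le C(1+T)$. Over a time $\delta$, both $m$ and $w$ move by at most $C'\sqrt\delta+o(1)$ in $\|\cdot\|$.

**Lemma 2.** *We have $D(t)\le C'$ and $\int_0^T\mathbb E|\nabla s_t|^2dt\le C'N$. Moreover, $D(0)=0$ for Theorem 1, and $D(0)\le C(1+1/\kappa)$ for Theorem 2.*

*Proof.* Put $\mathcal I=\mathbb E|s_t+w_t|^2$. Between comparisons, the Bakry–Émery identity for (1) [20] gives

$$
\dot{\mathcal I}=-2\kappa\big(\mathcal I+\mathbb E|\nabla s_t+I|^2\big).
$$

Observing a comparison adds to the score the orthogonal term $\ell'x$. Passing to the new state replaces the score by a conditional expectation. So each comparison raises $\mathcal I$ by at most $C$.

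Applied to the tracker alone with constant $\kappa$, this gives $\mathcal I\le C(1+1/\kappa)N$ at all times. The auxiliary observation is independent of $\sigma_0$ given $w_0$, so $\Delta_0$ is exactly the tracker's own $s_0+w_0$. This bounds $D(0)$.

Applied to $\mathsf S_t$, the same argument starts from $\mathcal I\le C'N$. Integrating it gives the other two bounds. ∎

The next lemma is the only place where the memory limit is used.

**Lemma 3.** *Consider a block of $k\le N$ comparisons, with initial state $\mathsf S$ and final state $\mathsf S'$. Let $\varphi_j$ be random scalars with $|\varphi_j|\le C$, and put*

$$
A=\sum_j\varphi_j\big(x_jx_j^\top-I/N\big).
$$

*If $H$ is a matrix determined by the path of $w$ and $\mathsf S'$, and $\mathbb E|H|^2=O(N)$, then $\mathbb E\operatorname{tr}(AH)=o(N)$.*

*Proof.* Let $X$ have rows $x_j$, and let $|\cdot|_q$ denote Schatten norms. Expanding by coincident indices gives

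$$
\mathbb E|X|_4^4\le k+\frac{k^2}N\le2N,\qquad \mathbb E|X|_6^6\le k+\frac{3k^2}N+\frac{k^3}{N^2}\le5N. \tag{5}
$$

Rounding each $\varphi_j$ to a multiple of $1/N$ changes $A$ by $o(\sqrt N)$ in root mean square. So we may assume that the $\varphi_j$ are rounded.

Let $\mathcal G$ be generated by the path, $\mathsf S$, $\mathsf S'$ and the $\varphi_j$. Given the path and $\mathsf S$, the law of $X$ is $\mu^{\otimes k}$. The other variables have conditional entropy at most $S+O(N\log N)$. Hence

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\mathcal G)\,\|\,\mu^{\otimes k}\big)\le S+O(N\log N)=o(Nn).
$$

Inequality (2) tensorizes with the same constant [19], [20]. So there is $\tilde X\sim\mu^{\otimes k}$, independent of $\mathcal G$, such that $Y=X-\tilde X$ has $\mathbb E|Y|^2=o(N)$. With $\Phi=\operatorname{diag}(\varphi_j)$, isotropy gives

$$
\mathbb E[A\mid\mathcal G]=\mathbb E[X^\top\Phi X-\tilde X^\top\Phi\tilde X\mid\mathcal G].
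$$

The matrix on the right has Frobenius norm at most $C(|X|_4+|\tilde X|_4)|Y|_4$. Since $|Y|_4^4\le|Y|_2|Y|_6^3$, (5) and Cauchy–Schwarz give $\mathbb E|Y|_4^4=o(N)$. Therefore $\mathbb E|\mathbb E[A\mid\mathcal G]|^2=o(N)$. As $H$ is $\mathcal G$-measurable, one more application of Cauchy–Schwarz finishes the proof. ∎

**Lemma 4.** *For each $y$, $\omega$ and $V\in(0,1]$ there is a function $\varphi(z)$ with $|\varphi|\le CV$, $|\varphi'|\le C\sqrt V$ and*

$$
\varphi'+\varphi\ell'-\varphi\,\frac{z-\omega}V=g(y,\omega,V)-\ell'. \tag{6}
$$

*If $z\sim\mathcal N(\omega,V)$ and $y\sim p(\cdot\mid z)$, then $\mathbb E[\varphi/V+g^2]=0$.*

*Proof.* Put $z=\omega+\sqrt V\eta$ and $q(\eta)=g\,p(y\mid z)-\partial_zp(y\mid z)$. By the definition of $g$, the function $q$ has standard Gaussian mean zero. It is $C\sqrt V$-Lipschitz.

Stein's equation $f'-\eta f=q$ has a solution with $|f|,|f'|\le2\operatorname{Lip}(q)$ [21, Lemma 2.4]. Then $\varphi=\sqrt Vf(\eta)/p(y\mid z)$ satisfies (6) and the stated bounds.

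Multiply (6) by $z-\omega$, take expectations, and integrate by parts in $z$. The left side becomes $-\mathbb E\varphi$. The right side becomes $V\mathbb Eg^2$, because $\mathbb E[z-\omega\mid y]=Vg$ and $\mathbb E[\ell'\mid z]=0$. ∎

**Lemma 5.** *Fix a small $\delta>0$ and a block $(t_0,t_1]$ of length at most $\delta$. Put $D=D(t_0)$, $D'=D(t_1)$ and $\bar h=\bar V(t_0)/\bar V(t_1)$. Then*

$$
\sqrt{D'}\le\sqrt D+C'\sqrt\delta+o(1). \tag{7}
$$

*If also $\mathbb E|\nabla s_{t_1}|^2\le C'N/\delta$, then*

$$
D'\le(\bar h^2+C\delta)D+C'\delta^2+o(1). \tag{8}
$$

*Proof.* Write $w,m,V,s,\Delta,\mathsf S$ for the values at $t_0$, and $w',m',V',s',\Delta',\mathsf S'$ for those at $t_1$. Put $e=w-m$. The block has $k\le2\delta N$ comparisons.

*Step 1: two identities.* Gaussian conditioning in (1) writes the endpoint, and the value $w_j$ at comparison $j$, as

$$
w'=aw+b\xi,\qquad w_j=a_jw+c_j\xi+\zeta_j .
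$$

Here $\xi\sim\mathcal N(0,I)$, the bridge $(\zeta_j)$ and $(w,\mathsf S)$ are independent. Also $a,a_j=1-O(\delta)$, $b^2=1-a^2$ and $|c_j|\le b$. Put

$$
V^\circ=a^2V+b^2,\qquad h=aV/V^\circ,\qquad c=b/V^\circ .
$$

Then $ah+bc=1$. Since $h$ increases with $V$, we have $h\le\bar h\le1$.

Let $\omega_j=\langle x_j,m\rangle$ and $g_j=g(y_j,\omega_j,V)$. Let $\varphi_j$ and $\varphi_j'$ be the function of Lemma 4 for $(y_j,\omega_j,V)$ and its derivative, evaluated at $z_j$. Let $A$ be as in Lemma 3, and put $L=\sum_ja_j\ell_j'x_j$.

We integrate by parts in $(w,\xi)$, holding $\mathsf S$, the bridge and the observed comparisons fixed. The state $\mathsf S'$ is then fixed too. The scores in $w$ and $\xi$ are $s+L$ and $\sum_jc_j\ell_j'x_j-\xi$.

The vector field $(h\Delta',c\Delta')$ has divergence $\operatorname{tr}\nabla\Delta'$. Also $\mathbb E\langle\Delta',s'\rangle=-\mathbb E\operatorname{tr}\nabla\Delta'$. Hence

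$$
ND'=\mathbb E\langle\Delta',Y_1\rangle,\qquad
Y_1=h(s+L)+c\Big(\sum_jc_j\ell_j'x_j-\xi\Big)+\frac{w'-m'}{V'} . \tag{9}
$$

The vector field $(A\Delta',0)$, together with $|x_j|=1$, gives

$$
0=\mathbb E\langle\Delta',Y_2\rangle+a\,\mathbb E\operatorname{tr}(A\nabla\Delta'),\qquad
Y_2=A(s+L)+\Big(1-\frac1N\Big)\sum_ja_j\varphi_j'x_j . \tag{10}
$$

*Step 2: cancellation.* Call a vector $R$ negligible if

$$
\|R\|\le C'\delta+o(1),\qquad\|\mathbb E[R\mid w,\mathsf S]\|\le C'\delta^{3/2}+o(1).
$$

Write $\doteq$ for equality up to a negligible vector. By Lemma 1, $\sum_j\psi_jx_j$ is negligible whenever $\mathbb E\psi_j^2\le C'\delta$. So is an $O(\delta)$ multiple of a vector whose norm $\|\cdot\|$ is $O(\sqrt\delta)$.

Let $\tilde g_j$ be the value actually used by Algorithm 1, and put $\Gamma=\frac1N\sum_j\tilde g_j^2$. Since $g$ is Lipschitz, $\mathbb E(\tilde g_j-g_j)^2\le C'\delta$. Within the block the learning rate stays within $O(\delta)$ of $V$. The recursion therefore gives

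$$
\frac1{V'}=\frac1{V^\circ}+\Gamma+O(\delta^2)+o(1),\qquad \frac{m'-am}{V'}\doteq\sum_jg_jx_j .
$$

Moreover, $hs-c\xi=h\Delta-(w'-am)/V^\circ$ exactly. We also have $ha_j+cc_j=1+O(\delta)$ and $\|w'-am-e\|=O(\sqrt\delta)$. Substituting in (9),

$$
Y_1\doteq h\Delta+\sum_j(\ell_j'-g_j)x_j+\Gamma e. \tag{11}
$$

Since $\sqrt{D'}\le\|Y_1\|$, this proves (7).

For $Y_2$, put $\bar\varphi=\frac1N\sum_j\varphi_j$. Replacing $\langle x_j,w\rangle$ by $z_j$ makes a negligible error, so

$$
As\doteq A\Delta-\sum_j\varphi_j\frac{z_j-\omega_j}Vx_j+\frac{\bar\varphi}Ve .
$$

Next, split $AL$ according to the order of the two indices:

$$
AL=\sum_ja_j\varphi_j\ell_j'x_j+\sum_j\varphi_j\Big\langle x_j,\sum_{i<j}a_i\ell_i'x_i\Big\rangle x_j+\sum_ia_i\ell_i'\Big(\sum_{j<i}\varphi_jx_jx_j^\top\Big)x_i-\bar\varphi L .
$$

The second and fourth terms are negligible by the two rules above. The third is a martingale, because $\ell_i'$ has mean zero given $\mathcal F_i$ and $x_i$. By (5), its second moment is at most $Ck(k+k^2/N)/N\le C\delta^2N$, so it is negligible too.

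The remaining coefficients of $x_j$ form the left side of (6). Thus

$$
Y_2\doteq A\Delta+\sum_j(g_j-\ell_j')x_j+\frac{\bar\varphi}Ve .
$$

Adding (11) cancels the sums:

$$
Y_1+Y_2=h\Delta+A\Delta+\rho e+R,\qquad\rho=\frac{\bar\varphi}V+\Gamma, \tag{12}
$$

where $R$ is negligible and $|\rho|\le C\delta$.

*Step 3: the mean of $\rho$.* Define

$$
F(w)=\mathbb E_x\sum_yp(y\mid\langle x,w\rangle)\Big(\frac\varphi V+g^2\Big),
$$

where $\varphi$ and $g$ are evaluated at $z=\langle x,w\rangle$ and $\omega=\langle x,m\rangle$. By Lemma 4 and isotropy, $F$ is $C/\sqrt{VN}$-Lipschitz.

Given $\mathsf S$, the variable $F(\tilde w)$ from (4) has mean zero by Lemma 4. Its variance is at most $C/N$ by the Gaussian Poincaré inequality. Hence $\mathbb EF(w)^2\le CD+o(1)$.

Let $\Theta=\mathbb E[\rho\mid w,\mathsf S]/\delta$. Replacing $w_j$ by $w$ and $\tilde g_j$ by $g_j$ shows that $\Theta$ is within $C'\sqrt\delta$ of $\frac k{\delta N}F(w)$ in $L^2$. Also $|\Theta|\le C$, and the event $|\tilde e|^2>4N$ contributes $o(1)$ to $\|\tilde e\|^2$. Using (4) again,

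$$
\|\Theta e\|\le C\|w-\tilde w\|+\|\Theta\tilde e\|\le C\sqrt D+C'\sqrt\delta+o(1).
$$

*Step 4: conclusion.* Put $Z=A\Delta+\rho e+R$. Apply Lemma 1 with $\psi_j=\varphi_j\langle x_j,\Delta\rangle$ and use Step 3 to get

$$
\|Z\|^2\le C\delta D+C'\delta^2+o(1),\qquad
\|\mathbb E[Z\mid w,\mathsf S]\|\le C\delta\sqrt D+C'\delta^{3/2}+o(1).
$$

The vector $h\Delta$ is a function of $(w,\mathsf S)$. Expanding the square gives

$$
\|h\Delta+Z\|^2\le(\bar h^2+C\delta)D+C'\delta^2+o(1).
$$

Finally, $\nabla\Delta'=\nabla s'+I/V'$, so the trace term in (10) is $o(N)$ by Lemma 3. Adding (9) and (10) gives

$$
D'\le\tfrac12D'+\tfrac12\|Y_1+Y_2\|^2+o(1).
$$

Together with (12), this is (8). ∎

**Proof of Theorem 1.** By Lemma 2, each interval $((i-1)\delta/2,\,i\delta/2]$ contains a time at which $\mathbb E|\nabla s_t|^2\le C'N/\delta$. Iterate (8) along these times, using $\bar h^2+C\delta\le\bar h^2(1+2C\delta)$ for small $\delta$. The factors $\bar h$ telescope, and the additive errors total $C'\delta+o(1)$. Use (7) to reach the times in between.

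Letting $n\to\infty$ and then $\delta\to0$ gives, uniformly on $[0,T]$,

$$
D(t)\le e^{CT}\Big(\frac{V_0}{\bar V(t)}\Big)^2D(0)+o(1). \tag{13}
$$

Here $D(0)=0$, so $D(t)\to0$, and (4) proves (b). It also shows that both $\|w_t-m_t\|^2$ and $\|w_t-\mathbb E[w_t\mid\mathsf S_t]\|^2$ equal $\mathbb EV_t+o(1)$. So (a) and (c) follow once we identify the limit of $V_t$.

Let $\chi_w(\theta)=\mathbb E_xe^{i\theta\langle x,w\rangle}$. For $w\sim\mathcal N(0,I)$ and independent features $x,x'$,

$$
\mathbb E\chi_w=e^{-\theta^2/2},\qquad \mathbb E|\chi_w|^2=e^{-\theta^2}\,\mathbb Ee^{\theta^2\langle x,x'\rangle}\to e^{-\theta^2},
$$

because $\mathbb E\langle x,x'\rangle^2=1/N$. So $\mathbb E[\chi_{w_t}\mid\mathsf S_t]\to e^{-\theta^2/2}$ in $L^2$.

By (4), the same conditional expectation is $\chi_{m_t}(\theta)e^{-V_t\theta^2/2}+o(1)$ in $L^1$. Hence the law of $\langle x,m_t\rangle$ over $x$ approaches $\mathcal N(0,1-V_t)$ weakly, in probability.

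The conditional mean of the next $g^2$, given the past and $w_t$, is $C/\sqrt N$-Lipschitz in $w_t$. By (4) and the Gaussian Poincaré inequality, it equals

$$
\mathbb E_x\mathcal J(\langle x,m_t\rangle,V_t)+o(1)=J(V_t)+o(1)\quad\text{in }L^1. \tag{14}
$$

Each step changes $V$ by

$$
2(1-V)\int_{(j-1)/N}^{j/N}\kappa\;-\;\frac{V^2g^2}N+O(N^{-2}).
$$

The martingale part of the sum of these increments is $O(N^{-1/2})$ in $L^2$. Now (14) and Gronwall's inequality give $V_t\to v(t)$. ∎

**Proof of Theorem 2.** In (13), neither $C$ nor the bound on $D(0)$ depends on $V_0$, and $\bar V(t)\ge1-e^{-2\kappa t}$. So we can let $V_0\to0$ slowly enough with $n$ that $D(t)\to0$ uniformly on $[\eta,T]$ for every $\eta>0$.

The identification of $V_t$ above uses no lower bound on $V_0$, and the interval $[0,\eta]$ contributes only $O(\eta)$. Thus $V_t$ converges to the solution $v^0$ of the equation in (3) with $v^0(0)=0$.

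The tracker's state is part of $\mathsf S_t$, so $\liminf_n\mathcal E_{t_n}\ge v^0(T)$. As $T\to\infty$, $v^0(T)$ increases to the smallest equilibrium $v_*$. ∎

## Appendix B. Proof of Theorem 3

We run Algorithm 1 and correct its output using the last $\delta N$ inputs, for a small fixed $\delta\le\varepsilon/2$. Let $e_j=w_{j/N}-m$ be the error just before step 2 for comparison $j$. In this appendix $g_j$ is the value used by the algorithm, and "the past" includes $w_{j/N}$. We abbreviate $v=v(j/N)$ and $J=J(v)$.

**Lemma 6.** *For every function $\psi$ with $|\psi|\le C$,*

$$
\big|N\,\mathbb E[\psi(x)xx^\top]-(\mathbb E\psi)I\big|\le C'\sqrt{N/n}. \tag{15}
$$

*Moreover, uniformly for $j\le TN$,*

$$
\big\|N\,\mathbb E[g_jx_j\mid\text{past}]-Je_j\big\|\to0. \tag{16}
$$

*Proof.* Inequality (2) implies a Poincaré inequality with constant $C'/n$ [20]. For symmetric $Q$ it gives $\operatorname{Var}(x^\top Qx)\le C'|Q|^2/(nN)$. This proves (15) by duality.

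For (16), put

$$
\bar g(r,\omega)=\sum_yp(y\mid\omega+r)\,g(y,\omega,V),\qquad H(e)=N\,\mathbb E_x\big[x\,\bar g(\langle x,e\rangle,\langle x,m\rangle)\big].
$$

By isotropy, $H$ is $C$-Lipschitz. By (4) and (13), we may therefore replace $e_j$ with $\tilde e\sim\mathcal N(0,VI)$.

Given the state, $H(\tilde e)$ has mean zero. By (15), its Jacobian is $(\mathbb E_x\partial_r\bar g)I+o(\sqrt N)$ in Frobenius norm. The scalar $\mathbb E_x\partial_r\bar g$ has conditional variance $O(1/N)$. Its conditional mean is $\mathbb E_x\mathcal J(\langle x,m\rangle,V)$, which tends to $J$ by (14). Applying the Gaussian Poincaré inequality to $H(\tilde e)-J\tilde e$ proves (16). ∎

Restrict all indices to the window $(t-\delta,t]$, and define

$$
G_j=\Big(I+\sum_{i<j}x_ix_i^\top\Big)^{-1},\qquad Q_j=I-G_j,\qquad Q_j^\circ=Q_j-\frac{\operatorname{tr}Q_j}NI,\qquad r_j=\sum_{i<j}g_iQ_i^\circ x_i .
$$

Then $0\preceq Q_j\preceq I$ and $\operatorname{tr}Q_j\le\delta N$. The proof of Lemma 1 gives $\|r_j\|\le C$. We follow the two quantities

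$$
\alpha_j=\tfrac1N\mathbb E\langle e_j,Q_j^\circ e_j\rangle,\qquad\beta_j=\tfrac1N\mathbb E\langle r_j,e_j\rangle,
$$

which start at zero.

A comparison changes $e_j$ to $e^+=e_j-Vg_jx_j$. The following drift multiplies it by $1-\kappa_j/N+O(N^{-2})$ and adds independent isotropic noise, where $\kappa_j$ is the average of $\kappa$ over the step.

Since $Q_j^\circ$ is traceless, (15) gives $\mathbb E[g_j^2x_j^\top Q_j^\circ x_j]=o(1)$. Using (16) and the Sherman–Morrison formula, we obtain

$$
N(\beta_{j+1}-\beta_j)=J\alpha_j-(vJ+\kappa_j)\beta_j+o(1), \tag{17}
$$

$$
N(\alpha_{j+1}-\alpha_j)=-2(vJ+\kappa_j)\alpha_j+\mathbb E\,\frac{\langle G_jx_j,e^+\rangle^2-|G_jx_j|^2|e^+|^2/N}{1+x_j^\top G_jx_j}+o(1). \tag{18}
$$

The right side of (18) is bounded, so $\alpha_j=O(\delta)$. It follows that

$$
\mathbb E\langle x_j,Q_je_j\rangle^2\le\tfrac1N\mathbb E\langle e_j,Q_je_j\rangle=O(\delta),\qquad \mathbb E\,x_j^\top Q_jx_j\le\delta .
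$$

By (4), $\langle x_j,e_j\rangle$ is within $o(1)$ in $L^2$ of a variable with bounded fourth moment, and $|e^+|^2/N\to v$ in $L^1$. We may therefore replace $G_j$ by $I$ in the fraction in (18), at a cost of $O(\sqrt\delta)+o(1)$. By (14) and (16), what remains is

$$
\tfrac12\Big(\mathbb E\big(\langle x_j,e_j\rangle-Vg_j\big)^2-v\Big)+o(1)=-\tfrac12v^2J+o(1).
$$

Sum (18) and then (17) over the window. At its end, with $v=v(t)$ and $J=J(v(t))$,

$$
\beta=-\tfrac14v^2J^2\delta^2+O(\delta^{5/2})+o(1).
$$

For small fixed $\delta$, this is negative and bounded away from zero. The estimate $m_t-\theta r$ has error

$$
v(t)+2\theta\beta+\theta^2\|r\|^2+o(1),
$$

whose limit superior is strictly below $v(t)$ for a small fixed $\theta>0$.

The tracker stores $m$, $V$, $r$ and the inputs in the window, from which it recomputes $Q_j$. Since $Q_j$ is Lipschitz in those inputs with a constant polynomial in $N$, polynomial precision changes $r$ by $o(1)$. This proves Theorem 3. In the spherical examples each input is a vector in $\mathbb R^n$ and takes $O(n\log n)$ bits, which gives Corollary 1. ∎

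## References

[1] K. Greenewald, S. Kelley, B. Oselio and A. O. Hero III, "Similarity function tracking using pairwise comparisons," arXiv:1701.02804, 2017.

[2] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari, "Composite objective mirror descent," *COLT*, 2010.

[3] G. Kunapuli and J. Shavlik, "Mirror descent for metric learning: a unified approach," *ECML PKDD*, 2012.

[4] A. Daniely, A. Gonen and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

[5] L. Zhang, S. Lu and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[6] A. Cutkosky, "Parameter-free, dynamic, and strongly-adaptive online learning," *ICML*, 2020.

[7] D. Bienstock, M. Jeong, A. Shukla and S.-Y. Yun, "Robust streaming PCA," *NeurIPS*, 2022.

[8] "Nearly optimal online PCA with linear memory," arXiv:2612.21107, 2026.

[9] O. Kinouchi and N. Caticha, "Optimal generalization in perceptrons," *J. Phys. A*, vol. 25, 1992.

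[10] O. Kinouchi and N. Caticha, "Lower bounds on generalization errors for drifting rules," *J. Phys. A*, vol. 26, 1993.

[11] M. Opper, "A Bayesian approach to on-line learning," in *On-Line Learning in Neural Networks*, Cambridge University Press, 1998.

[12] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[13] A. Maillard, E. Troiani, S. Martin, F. Krzakala and L. Zdeborová, "Bayes-optimal learning of an extensive-width neural network from quadratically many samples," *NeurIPS*, 2024.

[14] R. Raz, "Fast learning requires good memory: a time-space lower bound for parity learning," *FOCS*, 2016.

[15] V. Sharan, A. Sidford and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *STOC*, 2019.

[16] G. Brown, M. Bun and A. Smith, "Strong memory lower bounds for learning natural models," *COLT*, 2022.

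[17] Z. Wu, Z. Wang and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.

[18] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, 1959.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[20] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[21] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method*, Springer, 2011.
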